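\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\loss}{\ell}
\newcommand{\hloss}{\widehat{\ell}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\reach}[1]{\xrightarrow{#1}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\bigO}{\mathcal{O}}

\title{\bf From Bandits to Experts: \\ A Short Proof by Averaging and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM13} that characterizes regret under directed observability graphs by their independence numbers. Earlier proofs bound the variance of the loss estimates by rounding the player's probabilities, blowing up the graph, and applying Tur\'an's theorem repeatedly. We replace all of this by an averaging argument and one integral. The result is a self-contained proof, about one page long, of the regret bound $1+4\sqrt{\ln K\,\ln(1+T)\sum_t\alpha(G_t)}$. This is smaller than the original bound, holds against nonoblivious adversaries, and requires no advance knowledge of the graphs or the horizon.
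\end{abstract}

\section{Introduction}

In a sequential prediction game, a player picks one of $K$ actions in each of $T$ rounds and tries to lose little more than the best single action. The size of the excess, called regret, depends on what the player gets to see. It is of order $\sqrt{T\ln K}$ in the expert setting, where every loss is revealed~\cite{FS97}. It is of order $\sqrt{TK}$ in the bandit setting, where the player sees its own loss alone~\cite{ACFS02,AB09}.

Mannor and Shamir~\cite{MS11} described the cases in between by a graph, in which an action reveals the losses of the actions it points to. For undirected graphs they showed that the independence number $\alpha$ takes the place of $K$. Alon, Cesa-Bianchi, Gentile and Mansour extended this to directed graphs $G_1,\dots,G_T$ chosen by the adversary. Their main result~\cite[Corollary~8]{ACGM13} is that an efficient algorithm, Exp3-DOM, which sees $G_t$ before round $t$ and is not given the independence numbers, has regret
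\begin{equation}\label{e:original}
\bigO\left(\ln K\,\sqrt{\ln(KT)\sum_{t=1}^T\alpha(G_t)}+\ln K\,\ln(KT)\right).
\end{equation}
For a fixed graph this matches a lower bound of order $\sqrt{\alpha T}$, up to logarithmic factors.

The algorithm has since been simplified. Koc\'ak, Neu, Valko and Munos~\cite{KNVM14} removed its dominating sets and restarts by biasing the loss estimates and adapting the learning rate. They also saved a factor $\sqrt{\ln K}$, and needed $G_t$ only after playing. Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK15} used uniform exploration. Most recently, Zhang, Zhang, Luo and Mineiro~\cite[Section~3]{ZZLM26} pointed out that Exp3 with unbiased estimates, no exploration and a suitably tuned rate is enough.

The combinatorial core, however, is the same in all these proofs. Each relies on Lemma~13 of~\cite{ACGM13} or on a variant of it (\cite[Lemma~1]{KNVM14}, \cite[Lemma~5]{ACDK15}), which is obtained in four stages. One starts from Tur\'an's theorem, derives an inequality on indegrees by deleting vertices one at a time, rounds the player's probabilities to a grid while tracking the error, and finally applies the indegree inequality to an auxiliary graph with a clique in place of each action.

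Our contribution is to do without this construction. We use instead the following fact, whose proof takes a few lines: \emph{the actions observed with probability at most $s$ are played with total probability at most $2\alpha s$}. Once the actions are sorted by observation probability, this fact bounds the variance term by a Riemann sum for a logarithm. The outcome is stronger than the lemma it replaces, since it does not involve $K$.

The ingredients have their own history. The fact just stated is a form of Lemma~2.2 in the work of Harutyunyan, Le, Newman and Thomass\'e~\cite{HLNT18} on fractional domination, and we prove it by their averaging argument. Its undirected version, with $\alpha s$ in place of $2\alpha s$, was used by Lykouris, Sridharan and Tardos~\cite{LST18} for small-loss bounds. What we have not found in the literature is the passage from this fact to the variance bound. On the learning side, we combine the one-round estimate of~\cite{ZZLM26} with a learning rate modeled on AdaHedge~\cite{REGK14} and the usual potential argument for decreasing rates (see, e.g., \cite{GO07,REGK14}). Every step is proved here.

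\section{Protocol, notation, and preliminaries}\label{s:prel}

Let $V=\{1,\dots,K\}$ with $K\ge2$. Before round $t$, the adversary fixes losses $\loss_{i,t}\in[0,1]$ and a directed graph $G_t$ on $V$. Both may depend in any way on the player's earlier actions $I_1,\dots,I_{t-1}$. We write $i\reach{t}j$ if $i=j$ or $(i,j)$ is an arc of $G_t$, and omit $t$ when only one graph is involved. The player picks $I_t$, pays $\loss_{I_t,t}$, and sees $\loss_{j,t}$ whenever $I_t\reach{t}j$. The graph is disclosed before this choice in the \emph{informed} setting, and after it in the harder \emph{uninformed} setting. The regret is
\[
\Reg=\max_{k\in V}\ \E\left[\sum_{t=1}^T\bigl(\loss_{I_t,t}-\loss_{k,t}\bigr)\right].
\]
Graphs that depend on past actions are random, so bounds such as~(\ref{e:original}) are understood in expectation. We write $\E_t$ for expectation given $I_1,\dots,I_{t-1}$.

A set of vertices is \emph{independent} if no arc, in either direction, joins two distinct members. The largest size of such a set in $G$ is $\alpha(G)$. A set $R$ is \emph{dominating} if every $j\in V$ has some $i\in R$ with $i\to j$. For weights $p$ on $V$, we put $p(S)=\sum_{i\in S}p_i$.

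When $I_t$ is drawn from a distribution $p_t$, the probability of observing action $i$ and the estimate of its loss are
\begin{equation}\label{e:est}
q_{i,t}=\sum_{j\,:\,j\reach{t}i}p_{j,t}
\qquad\text{and}\qquad
\hloss_{i,t}=\frac{\loss_{i,t}}{q_{i,t}}\,\Ind{I_t\reach{t}i}~.
\end{equation}
Both algorithms below keep $q_{i,t}>0$, so that
\begin{equation}\label{e:unbiased}
0\le\hloss_{i,t}\le 1/q_{i,t}
\qquad\text{and}\qquad
\E_t\bigl[\hloss_{i,t}\bigr]=\loss_{i,t}~.
\end{equation}

\section{Learning without Exploration: The Uninformed Setting}\label{s:main}

Algorithm~\ref{a:set} is the Exp3-SET algorithm of~\cite{ACGM13} with a self-tuning learning rate. It has no parameters, and a round takes a number of operations linear in the size of $G_t$.

\begin{algorithm}[ht]
\caption{Exp3-SET with a self-tuning rate}\label{a:set}
Set $H_0=0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $\eta_t=\dfrac{\ln K}{1+H_{t-1}}$, and draw $I_t$ from the distribution $p_{i,t}\propto\exp\bigl(-\eta_t\sum_{s<t}\hloss_{i,s}\bigr)$.
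\item Receive $G_t$ and the revealed losses, and compute $q_{i,t}$ and $\hloss_{i,t}$ by~(\ref{e:est}).
\item Set $H_t=H_{t-1}+\eta_t\tQ_t$, where $\displaystyle\tQ_t=\sum_{i\in V}\frac{p_{i,t}}{q_{i,t}+\eta_t}$.
\end{enumerate}
\end{algorithm}

The following is the main theorem.\footnote{Proofs are collected in the appendix. The whole proof of Theorem~\ref{t:main} is in Section~\ref{s:proofmain}.} It implies~(\ref{e:original}), because $1+T\le KT$ and an informed player can run the same algorithm.

\begin{theorem}\label{t:main}
For every $T\ge1$ and every adversary, Algorithm~\ref{a:set} has
\[
\Reg\ \le\ 1+\E\sqrt{8\ln K\sum_{t=1}^T\tQ_t}
\ \le\ 1+4\,\E\sqrt{\ln K\,\ln(1+T)\sum_{t=1}^T\alpha(G_t)}~.
\]
\end{theorem}

The first inequality uses no graph theory. The second comes from the estimate
\[
\sum_{i\in V}\frac{p_i}{q_i+\eta}\ \le\ 2\alpha\ln\left(1+\frac{1}{2\alpha\eta}\right)
\]
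of Lemma~\ref{l:sum}. For comparison, rounding and blowing up bounds the same sum by $2\alpha\ln\bigl(1+(\lceil K^2/\eta\rceil+K)/\alpha\bigr)+2$; see~\cite[Lemma~1]{KNVM14}.

The other half of the characterization is the lower bound of~\cite{MS11} and~\cite[Corollary~5]{ACGM13}. For completeness we include its proof, which is the standard one from~\cite{ACFS02,MS11}.

\begin{theorem}\label{t:lower}
Let $G_t=G$ in every round, and let $T\ge\alpha(G)^3$. For every player, informed or not, some sequence of losses gives $\Reg\ge\frac1{32}\sqrt{\alpha(G)\,T}$.
\end{theorem}

\section{Exploring on Dominating Sets: The Informed Setting}\label{s:dom}

The characterization is now complete. In this section we show that the same lemmas also give the statements of~\cite{ACGM13} about Exp3-DOM itself.

That algorithm keeps an instance of exponential weights, with a parameter $\gamma^{(b)}\in(0,1]$, for each $b=0,\dots,\lfloor\log_2K\rfloor$. In round $t$ it computes a dominating set $R_t$ of $G_t$ and calls instance $b_t=\lfloor\log_2|R_t|\rfloor$. With $b=b_t$ and $\gamma=\gamma^{(b)}$, this instance forms the distribution $w_{i,t}\propto\exp\bigl(-2^{-b}\gamma\sum_s\hloss_{i,s}\bigr)$, where $s$ ranges over its own earlier rounds. It then draws $I_t$ from
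\[
p_{i,t}=(1-\gamma)\,w_{i,t}+\frac{\gamma}{|R_t|}\,\Ind{i\in R_t}~.
\]
Put $Q_t=\sum_i p_{i,t}/q_{i,t}$ and $c_t=1+Q_t/2^{b_t+1}$, and let $C_b$ be the sum of $c_t$ over the rounds $t\le T$ with $b_t=b$.

In the version with the \emph{doubling trick}, instance $b$ proceeds in runs $r=0,1,\dots$, each starting from uniform weights. Run $r$ uses\footnote{The cap at $1$, which is not written in~\cite{ACGM13}, keeps $p_t$ a distribution.} $\gamma=\min\bigl\{1,\sqrt{2^{b-r}\ln K}\bigr\}$. It ends with the first of its rounds after which the sum of $c_t$, over all rounds served by the instance so far, exceeds $2^r$.

\begin{theorem}[cf.\ {\cite[Theorem~7]{ACGM13}}]\label{t:dom}
With fixed parameters, Exp3-DOM has
\[
\Reg\le\sum_{b}\left(\frac{2^b\ln K}{\gamma^{(b)}}+\gamma^{(b)}\,\E[C_b]\right).
\]
With the doubling trick, it has $\Reg=\bigO\Bigl(\ln K\ \E\sqrt{\sum_t(|R_t|+Q_t)}\Bigr)$.
\end{theorem}

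\begin{corollary}[cf.\ {\cite[Corollary~8]{ACGM13}}]\label{c:dom}
Suppose $R_t$ is built greedily, by repeatedly adding an action that reveals the most actions not yet covered. Then Exp3-DOM with the doubling trick has
\[
\Reg=\bigO\left(\ln K\ \E\sqrt{\ln(KT)\sum_{t=1}^T\alpha(G_t)}\right).
\]
\end{corollary}

\section{Conclusions and remaining questions}

The upper bounds above use a single property of the independence number: rarely observed actions carry little probability. This property controls both the variance of the estimates and the size of a greedy dominating set. Two limitations of the original theorem remain.
\begin{enumerate}
\item The upper bound has a factor $\sqrt{\ln T}$. For a fixed graph, Zimmert and Lattimore~\cite{ZL19} trade it for a higher power of $\ln K$ by using a different regularizer. We make no claim that our logarithmic factors are optimal.
\item The lower bound concerns a constant graph. It does not determine the optimal regret for each individual sequence $G_1,\dots,G_T$.
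\end{enumerate}

\appendix

\section{Lemmas and proofs}

\subsection{The main theorem}\label{s:proofmain}

In the first two lemmas, $G$ is a directed graph on $V$, the weights $p_i$ are nonnegative, and $q_i=\sum_{j:\,j\to i}p_j$. Recall that $i\to i$. Let $\alpha(S)$ be the largest size of an independent subset of $S$, and let $\alpha=\alpha(V)$.

\begin{lemma}[Averaging]\label{l:mass}
If $s\ge0$ and $q_i\le s$ for all $i\in S$, then $p(S)\le2s\,\alpha(S)$.
\end{lemma}
\begin{proof}
We use induction on $|S|$, and may assume $p(S)>0$. For $i\in S$, let $N_i=\{j\in S: i\to j\text{ or }j\to i\}$. Counting each arc from both ends,
\[
\sum_{i\in S}p_i\,p(N_i)\ \le\ 2\sum_{i,j\in S\,:\,j\to i}p_ip_j\ \le\ 2\sum_{i\in S}p_iq_i\ \le\ 2s\,p(S)~.
\]
So some $i\in S$ has $p(N_i)\le2s$. This $i$ can be added to any independent subset of $S\setminus N_i$, whence $\alpha(S\setminus N_i)\le\alpha(S)-1$. By induction, $p(S)=p(N_i)+p(S\setminus N_i)\le2s+2s(\alpha(S)-1)$.
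\end{proof}

\begin{lemma}[Sorting]\label{l:sum}
If $p$ is a distribution and $\eta>0$, then
$\displaystyle\sum_{i\in V}\frac{p_i}{q_i+\eta}\le2\alpha\ln\left(1+\frac1{2\alpha\eta}\right)$.
\end{lemma}
\begin{proof}
Number the vertices so that $q_1\le\dots\le q_K$, and let $P_i=p_1+\dots+p_i$. Lemma~\ref{l:mass} with $S=\{1,\dots,i\}$ gives $q_i\ge P_i/(2\alpha)$. Hence
\[
\sum_{i=1}^K\frac{p_i}{q_i+\eta}\ \le\ \sum_{i=1}^K\frac{P_i-P_{i-1}}{P_i/(2\alpha)+\eta}\ \le\ \int_0^1\frac{dx}{x/(2\alpha)+\eta}\ =\ 2\alpha\ln\left(1+\frac1{2\alpha\eta}\right).\qedhere
\]
\end{proof}

This is all the graph theory we need. The next lemma is the usual deterministic inequality for exponential weights.

\begin{lemma}\label{l:hedge}
Let $\eta_1\ge\dots\ge\eta_n>0$, let $x_{i,t}$ be real numbers, and let $w_t$ be the distribution with $w_{i,t}\propto\exp\bigl(-\eta_t\sum_{s<t}x_{i,s}\bigr)$. Then, for every $k\in V$,
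\[
\sum_{t=1}^n\sum_{i\in V}w_{i,t}\,\frac{1-e^{-\eta_tx_{i,t}}}{\eta_t}\ \le\ \sum_{t=1}^nx_{k,t}+\frac{\ln K}{\eta_n}~.
\]
\end{lemma}
\begin{proof}
Let $\Phi_t(\eta)=-\frac1\eta\ln\bigl(\frac1K\sum_i\exp(-\eta\sum_{s\le t}x_{i,s})\bigr)$. This is nonincreasing in $\eta$, since $e^{-\Phi_t(\eta)}$ is a power mean of order $\eta$. Setting $\eta_0=\eta_1$ and using $-\ln u\ge1-u$, we get
\[
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_{t-1})\ \ge\ \Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)
\ =\ -\frac1{\eta_t}\ln\sum_iw_{i,t}e^{-\eta_tx_{i,t}}
\ \ge\ \sum_iw_{i,t}\,\frac{1-e^{-\eta_tx_{i,t}}}{\eta_t}~.
\]
As $\Phi_0=0$, the left-hand sides add up to $\Phi_n(\eta_n)$. Keeping only the term $i=k$ in its definition bounds it by $\sum_tx_{k,t}+(\ln K)/\eta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The increments $H_t-H_{t-1}=\sum_ip_{i,t}\,\eta_t/(q_{i,t}+\eta_t)$ lie in $[0,1]$. So the rates $\eta_t$ are nonincreasing, and
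\begin{equation}\label{e:rate}
H_t\ \le\ 1+H_{t-1}\ =\ \frac{\ln K}{\eta_t}\ \le\ t~.
\end{equation}
The quantities $\eta_t$, $p_{i,t}$, $q_{i,t}$ and $\loss_{i,t}$ are determined by $I_1,\dots,I_{t-1}$. By~(\ref{e:unbiased}) and the inequality $1-e^{-u}\ge u/(1+u)$ for $u\ge0$,
\[
\E_t\left[\frac{1-e^{-\eta_t\hloss_{i,t}}}{\eta_t}\right]
\ \ge\ \E_t\left[\frac{\hloss_{i,t}}{1+\eta_t/q_{i,t}}\right]
\ =\ \frac{q_{i,t}\,\loss_{i,t}}{q_{i,t}+\eta_t}
\ \ge\ \loss_{i,t}-\frac{\eta_t}{q_{i,t}+\eta_t}~.
\]
Averaged over $i$ with weights $p_{i,t}$, the right-hand side equals $\E_t[\loss_{I_t,t}]-(H_t-H_{t-1})$. Taking expectations in Lemma~\ref{l:hedge}, with $x_{i,t}=\hloss_{i,t}$ and $w_t=p_t$, therefore gives
\[
\Reg\ \le\ \E\left[H_T+\frac{\ln K}{\eta_T}\right]\ \le\ 1+2\,\E[H_T]~.
\]
The first inequality of the theorem follows because, by~(\ref{e:rate}),
\[
H_T^2\ =\ \sum_{t=1}^T(H_t+H_{t-1})\,\eta_t\tQ_t\ \le\ 2\ln K\sum_{t=1}^T\tQ_t~.
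\]
Finally, (\ref{e:rate}) gives $2\eta_t\ge(2\ln K)/T\ge1/T$. So $\tQ_t\le2\alpha(G_t)\ln(1+T)$ by Lemma~\ref{l:sum}, which proves the second inequality.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Write $\alpha=\alpha(G)$. Let $A$ be a largest independent set if $\alpha\ge2$, and any two actions otherwise. Put $a=|A|$ and $\varepsilon=\frac18\sqrt{a/T}$, so that $4\varepsilon^2\le\frac18$. It suffices to prove the bound on average over random losses. Actions outside $A$ always have loss $1$. Under the law $\mathbb{P}^0$, the losses in $A$ are independent Bernoulli variables of mean $\frac12$. The law $\mathbb{P}^k$, for $k\in A$, differs only in that action $k$ has mean $\frac12-\varepsilon$.

Let $n_k$ count the rounds in which $k$ is played, and $m_k$ those in which it is observed. Fix $k\in A$ with $\E^0[n_k]\le T/a$.

Suppose first that $\E^0[m_k]>2T/a$. Then $a>2$, so $A$ is independent and $a=\alpha$. Each round that reveals $k$ without playing it uses an action outside $A$. Under $\mathbb{P}^0$, the regret against $k$ is thus at least $\frac12\E^0[m_k-n_k]\ge T/(2\alpha)\ge\frac12\sqrt{\alpha T}$.

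Suppose now that $\E^0[m_k]\le2T/a$. By the chain rule, the relative entropy between the laws of the player's history under $\mathbb{P}^0$ and $\mathbb{P}^k$ is
\[
-\tfrac12\ln(1-4\varepsilon^2)\,\E^0[m_k]\ \le\ 4\varepsilon^2\cdot\frac{2T}{a}\ =\ \frac18~.
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $\frac14$. Hence $\E^k[n_k]\le T/a+T/4\le3T/4$. Under $\mathbb{P}^k$, the regret against $k$ is then at least $\varepsilon T/4\ge\frac1{32}\sqrt{\alpha T}$.
\end{proof}

\subsection{Exp3-DOM}

\begin{proof}[Proof of Theorem~\ref{t:dom}]
With fixed parameters, regard all rounds of an instance as one run. For a round $t$ in a run with parameters $b$ and $\gamma$, put $\eta=\gamma/2^b$ and
\[
Y_t=(1-\gamma)\sum_iw_{i,t}\,\frac{1-e^{-\eta\hloss_{i,t}}}{\eta}\ \ge\ 0~.
\]
From~(\ref{e:unbiased}), the inequality $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, and the definition of $p_t$,
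\[
\E_t[Y_t]\ \ge\ \sum_i(1-\gamma)\,w_{i,t}\left(\loss_{i,t}-\frac{\eta}{2q_{i,t}}\right)\ \ge\ \E_t[\loss_{I_t,t}]-\gamma-\frac{\eta\,Q_t}2~.
\]
Thus $\E_t[\loss_{I_t,t}-Y_t]\le\min\{1,\gamma c_t\}$. On each run $J$, Lemma~\ref{l:hedge} with the constant rate $\eta$ gives $\sum_{t\in J}(Y_t-\hloss_{k,t})\le(1-\gamma)(\ln K)/\eta$. Adding these bounds,
\begin{equation}\label{e:runs}
\Reg\ \le\ \E\sum_{\text{runs }J}\left((1-\gamma)\,\frac{2^b\ln K}{\gamma}+\sum_{t\in J}\min\{1,\gamma c_t\}\right).
\end{equation}
This proves the first claim.

With the doubling trick, consider run $r$ of instance $b$. Its first term in~(\ref{e:runs}) vanishes if $\gamma=1$, and is at most $\sqrt{2^{b+r}\ln K}$ otherwise. Treating its last round separately, its second term is at most $1+\gamma2^r\le1+\sqrt{2^{b+r}\ln K}$. The run takes place only if $2^r\le2C_b$, so summing over $r$ shows that instance $b$ contributes $\bigO\bigl(\sqrt{2^bC_b\ln K}\bigr)$. Since $\sum_b2^bC_b\le\sum_t(|R_t|+Q_t)$, the Cauchy--Schwarz inequality over the $\bigO(\ln K)$ instances gives the second claim.
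\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dom}]
Fix $t$ and write $\alpha=\alpha(G_t)$. Let $U$ be the uncovered set at some step of the greedy construction. Apply Lemma~\ref{l:mass} to $S=U$ in the reversed graph, with weight $1$ on $U$ and $0$ elsewhere. It shows that some action reveals at least $|U|/(2\alpha)$ members of $U$. So at most $Ke^{-m/(2\alpha)}$ actions are uncovered after $m$ steps, and $|R_t|\le1+2\alpha\ln K$.

Next, $c_t\le1+K/2\le K$ in every round, so every run has $2^r\le2KT$ and $\gamma\ge1/(2KT)$. As $R_t$ is dominating, $q_{i,t}\ge\gamma/K\ge\delta$ for all $i$, where $\delta=1/(2K^2T)$. Lemma~\ref{l:sum} yields
\[
Q_t\ \le\ 2\sum_i\frac{p_{i,t}}{q_{i,t}+\delta}\ \le\ 4\alpha\ln(1+K^2T)~.
\]
Substituting both bounds in Theorem~\ref{t:dom} finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACDK15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren.
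\newblock Online learning with feedback graphs: Beyond bandits.
\newblock In {\em COLT}, 2015. arXiv:1502.07617.

\bibitem{ACGM13}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
\newblock From bandits to experts: A tale of domination and independence.
\newblock In {\em NIPS}, 2013. Results are numbered as in arXiv:1307.4564.

\bibitem{AB09}
J.-Y. Audibert and S.~Bubeck.
\newblock Minimax policies for adversarial and stochastic bandits.
\newblock In {\em COLT}, 2009.

\bibitem{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
\newblock The nonstochastic multiarmed bandit problem.
\newblock {\em SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{FS97}
Y.~Freund and R.~E. Schapire.
\newblock A decision-theoretic generalization of on-line learning and an application to boosting.
\newblock {\em Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{GO07}
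L.~Gy\"orfi and G.~Ottucs\'ak.
\newblock Sequential prediction of unbounded stationary time series.
\newblock {\em IEEE Transactions on Information Theory}, 53(5), 2007.

\bibitem{HLNT18}
A.~Harutyunyan, T.-N. Le, A.~Newman, and S.~Thomass\'e.
\newblock Domination and fractional domination in digraphs.
\newblock {\em Electronic Journal of Combinatorics}, 25(3), 2018. arXiv:1708.00423.

\bibitem{KNVM14}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
\newblock Efficient learning by implicit exploration in bandit problems with side observations.
\newblock In {\em NIPS}, pages 613--621, 2014.

\bibitem{LST18}
T.~Lykouris, K.~Sridharan, and \'E.~Tardos.
\newblock Small-loss bounds for online learning with partial information.
\newblock In {\em COLT}, 2018. arXiv:1711.03639.

\bibitem{MS11}
S.~Mannor and O.~Shamir.
\newblock From bandits to experts: On the value of side-observations.
\newblock In {\em NIPS}, 2011.

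\bibitem{REGK14}
S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
\newblock Follow the leader if you can, hedge if you must.
\newblock {\em Journal of Machine Learning Research}, 15, 2014. arXiv:1301.0534.

\bibitem{ZZLM26}
M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro.
\newblock Near-optimal first-order regret for bandits with feedback graphs.
\newblock arXiv:2610.40861, 2026.

\bibitem{ZL19}
J.~Zimmert and T.~Lattimore.
\newblock Connections between mirror descent, Thompson sampling and the information ratio.
\newblock In {\em NeurIPS}, 2019.

\end{thebibliography}

\end{document}
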